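\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,float}
\usepackage[inline]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\floatstyle{ruled}
\newfloat{model}{tbp}{lom}
\floatname{model}{Model}

\newcommand{\dL}{\textsf{dL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\dw}{\mathit{dw}}
\newcommand{\ctrl}{\mathit{ctrl}}
\newcommand{\dyn}{\mathit{dyn}}
\newcommand{\ode}{\mathit{ode}}
\newcommand{\safe}{\mathit{safe}}
\newcommand{\drive}{\mathit{drive}}
\newcommand{\Visible}{\mathit{Visible}}

\title{A Short Proof of Passive Safety for\\ Obstacle Avoidance of Ground Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does a safety margin computed for a head-on approach protect a robot on every curve?
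Mitsch, Ghorbal, Vogelbacher, and Platzer verified that it does.
In their hybrid system model, a robot that starts at rest, has guaranteed braking power, and has bounded acceleration and reaction time is never in motion when an obstacle of bounded speed touches it.
Their proof of this \emph{passive safety} theorem encloses both agents in growing boxes and leaves the resulting nonlinear arithmetic to quantifier elimination.

We derive the same formula of \emph{differential dynamic logic}, for all the same parameter values, in less than a page.
The proof consists of one derivative computation, the Cauchy--Schwarz inequality, and a case distinction over the controller's choices.
It solves no differential equation, needs no arithmetic solver, and allows the controller to use a more permissive Euclidean distance test.
For robots that start at rest, the argument also gives
\begin{enumerate*}[label=\emph{(\roman*)}]
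\item \emph{static safety},
\item \emph{passive friendly safety} toward obstacles with positive braking power and reaction time,
\item \emph{passive orientation safety}, and
\item passive safety with arbitrary admissible accelerations, bounded sensor or actuator errors, or asynchronous obstacles.
\end{enumerate*}
\end{abstract}

\section{Introduction}

A ground robot that shares its workspace with other agents cannot rule out every collision, since an agent may run into it while it is parked.
What it can promise is to be at rest whenever contact occurs.
This promise is called \emph{passive safety} \cite{Macek}.
Keeping it requires a rule that tells the robot when it may drive on and when it has to brake.

Mitsch, Ghorbal, Vogelbacher, and Platzer \cite{MGVP} verified such a rule for controllers in the style of the dynamic window algorithm \cite{Fox}.
Suppose that the robot starts at rest, accelerates with $A\geq0$, brakes with $b>0$, and reconsiders its choice after at most $\varepsilon$ time units, and that obstacles have speed at most $V$.
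A robot at position $p$ with speed $s$ may accelerate onto a new curve if the obstacle position $o$ satisfies
\begin{equation}\label{eq:rule}
\norm{p-o}_\infty>\frac{s^2}{2b}+V\frac{s}{b}+\left(\frac{A}{b}+1\right)\left(\frac{A}{2}\varepsilon^2+\varepsilon(s+V)\right).
\end{equation}
Otherwise it brakes or stays at rest.
Their central theorem \cite[Theorem~2]{MGVP}, on which all their refined safety models build, says that passive safety of this controller is provable in differential dynamic logic \dL.

The margin in \eqref{eq:rule} is easy to explain for a head-on approach along a line, and \cite{MGVP} does so.
Their proof for curved motion takes another route.
It solves for the speed, bounds each coordinate of each agent from both sides, and asks a decision procedure whether these bounds preserve the stopping distance.
That last step is not one a reader can follow on paper.

This article removes the step by two changes.
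First, in each control cycle we watch only one number: the component of $p-o$ along the direction that $p-o$ had when the cycle began.
It decreases at rate at most $s+V$, however the agents steer.
Second, we compare it with the margin in \eqref{eq:rule} itself, using the current acceleration for $A$ and the time left in the cycle for $\varepsilon$.
That margin decreases at rate exactly $s+V$.
So the number stays above the margin.

Our contributions are
\begin{enumerate*}[label=\emph{(\roman*)}]
\item a complete derivation of the passive safety theorem that can be checked by hand (Section~\ref{sec:passive}), and
\item short derivations, by the same calculation, of the other three safety notions of \cite{MGVP} and of five of its refined models, all for a robot that starts at rest.
\end{enumerate*}
We use no result of \cite{MGVP}.
We do not treat its theorems on sharp turns, on explicitly quantified obstacles, or on reaching goals.

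\section{Related Work}

Mitsch, Ghorbal, and Platzer \cite{MGP} verified passive and passive friendly safety of dynamic window controllers, and \cite{MGVP} extends that work.
We take the models, the margins, and the loop invariant for passive safety from \cite{MGVP}.
What we replace is the proof that continuous motion preserves the invariant.

Bohrer and Platzer \cite{Kaisar} reproduce one- and two-dimensional driving case studies in a structured proof language.
Their concern is how to write and maintain machine-checked proofs, whereas ours is the mathematical argument.
Gallicchio et al.\ \cite{GTMP} verify a limited-vision variant of the robot model with explicit trigonometric functions.
They keep the infinity norm and record the state at the time of the decision.

Prebet, Teuber, and Platzer \cite{PTP} are closest in technique.
For cars on one straight lane, they obtain invariants by replacing the cycle length in the controller's tests with the remaining time.
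A constant-speed invariant of this kind also appears in \cite{Kaisar}.
Our second change is this known device.
We combine it with a projection onto a fixed direction, a standard way to linearize a norm, so that it applies to curved motion and leaves only a sign check.

Proving safety from the sign of one derivative is the method of barrier certificates \cite{PJ} and differential invariants \cite{P17,P18}.
Wang, Ames, and Egerstedt \cite{WAE} build barriers for multi-robot systems from braking distances and the relative velocity along the line between two robots.
Vaskov et al.\ \cite{Vaskov} use a bound on relative speed to find a sufficient sensor range for not-at-fault planning.
These works concern other controllers and margins.
We are not aware of an earlier derivation of the theorem of \cite{MGVP} that dispenses with a solver.

\section{Preliminaries: Differential Dynamic Logic}\label{sec:dl}

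Hybrid programs are built from assignments $x:=\theta$, arbitrary assignments $x:=*$, tests $?F$, sequences $\alpha;\beta$, choices $\alpha\cup\beta$, loops $\alpha^*$, and evolutions $\{x'=f(x)\ \&\ Q\}$.
A failed test discards the run.
An evolution may last for any time during which its domain $Q$ holds.
The formula $[\alpha]F$ says that $F$ holds after every run of $\alpha$, and $\langle\alpha\rangle F$ that it holds after some run.

Besides first-order reasoning and the axioms that unfold discrete statements, we use the following standard rules of the \dL{} calculus \cite{P08,P17,P18}.
\begin{description}[noitemsep]
\item[Loop induction.] From $F\to J$, $J\to[\alpha]J$, and $J\to G$, infer $F\to[\alpha^*]G$.
\item[Differential invariants.] Let $e'$ be the derivative of a term $e$ along $x'=f(x)$.
If $Q\to e'\geq0$, the evolution preserves each of $e>0$ and $e\geq0$.
If $Q\to e'=0$, it preserves $e=0$.
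\item[Differential cuts and weakening.] A formula proved to hold after every run of an evolution may be added to its domain, and the domain holds at the end.
\item[Constants.] A program preserves any formula whose variables it does not write.
\end{description}
The proofs below are derivations by these rules, written in prose.
They therefore establish provability, and by soundness also validity.
We write $\norm{\cdot}$ for the Euclidean norm, which is definable in real arithmetic and satisfies $\norm{x}\geq\norm{x}_\infty$.

\section{Robot and Obstacle Motion Model}

Both agents are points in the plane \cite{MGVP}.
The robot has position $p$, speed $s$, acceleration $a$, heading $d$, angular velocity $\omega$, and signed curve radius $r$.
The obstacle has position $o$ and velocity vector $v$.
With $d^\perp=(-d_y,d_x)$, their motion during one control cycle is $\dyn\equiv(t:=0;\ \ode)$, where
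\[
\ode\equiv\{t'=1,\ p'=sd,\ s'=a,\ d'=\omega d^\perp,\ \omega'=a/r,\ o'=v\ \ \&\ \ s\geq0\land t\leq\varepsilon\}.
\]
All statements assume the parameter bounds of \cite{MGVP}, namely $A,V,\Omega\geq0$ and $b,\varepsilon>0$, where $\Omega$ limits the choice of $\omega$.
The initial condition $\phi$ of \cite{MGVP} and a well-formedness condition $W$ are
\[
\phi\equiv s=0\land\norm{p-o}>0\land r\neq0\land\norm{d}=1,
\qquad
W\equiv s\geq0\land r\neq0\land\norm{d}=1.
\]
Motion preserves $W$, because $s\geq0$ is part of the domain, $r$ is constant, and $(d\cdot d)'=2\omega\,d\cdot d^\perp=0$.
The controllers below preserve it too, because they write neither $s$ nor $d$ and test $r\neq0$ whenever they write $r$.

\section{Safety Verification of Ground Robot Motion}

We begin with the main theorem.
The other three safety notions then reuse its two lemmas.

\subsection{Passive Safety}\label{sec:passive}

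\paragraph{Modeling}
Model~\ref{model:ps} is the passive safety model of \cite{MGVP}.
In each cycle the obstacle picks a velocity, and the robot either brakes, stays at rest, or drives.
To drive, it picks a curve, reads an arbitrary obstacle position, and has to pass the test $\safe$.
We abbreviate
\[
D=\frac{s^2}{2b}+V\frac{s}{b},
\qquad
M(a,h)=D+\left(\frac{a}{b}+1\right)\left(\frac{a}{2}h^2+h(s+V)\right).
\]
Both terms depend on the current speed $s$, and $\safe_{\mathrm{ps}}$ is exactly \eqref{eq:rule}.

\begin{model}[H]
\caption{Dynamic window controller with passive safety \cite{MGVP}}\label{model:ps}
\begin{align*}
\dw_{\mathrm{ps}}&\equiv\bigl(\ctrl_o;\ \ctrl_r(a:=A,\ \safe_{\mathrm{ps}});\ \dyn\bigr)^*\\
\ctrl_o&\equiv v:=(*,*);\ ?(\norm{v}\leq V)\\
\ctrl_r(\drive,\safe)&\equiv(a:=-b)\\
&\quad\cup\bigl(?(s=0);\ a:=0;\ \omega:=0\bigr)\\
&\quad\cup\bigl(\drive;\ \omega:=*;\ ?(-\Omega\leq\omega\leq\Omega);\ r:=*;\ o:=(*,*);\\
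&\qquad\quad ?(r\neq0\land r\omega=s\land\safe)\bigr)\\
\safe_{\mathrm{ps}}&\equiv\norm{p-o}_\infty>M(A,\varepsilon)
\end{align*}
\end{model}

\paragraph{Identification of Safe Controls}
One may think of $M(a,h)$ as the distance lost in a head-on approach if the robot keeps acceleration $a$ for time $h$ and then brakes to a stop.
In particular, $M(-b,h)=D$.
So having enough room to brake and having enough room to drive are two instances of one condition, $\norm{p-o}>M(a,\varepsilon)$, and one argument covers both.

\paragraph{Verification}
The first lemma applies to any quantity that decreases no faster than the two agents can approach each other.

\begin{lem}[Margin]\label{lem:margin}
Let $a=-b$ or $a\geq0$.
Let $g$ be a term without $t$ such that $g'\geq-(s+V)$ follows from the domain of $\ode$, possibly after differential cuts.
Then $g>M(a,\varepsilon)\to[\dyn]\,g>D$ is provable.
\end{lem}

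\begin{proof}
Put $h=\varepsilon-t$.
From $s'=a$ and $h'=-1$ we get
\begin{equation}\label{eq:key}
M(a,h)'=\frac{a}{b}(s+V)+\left(\frac{a}{b}+1\right)\bigl(-ah-(s+V)+ah\bigr)=-(s+V).
\end{equation}
Hence $g-M(a,h)>0$, which holds at $t=0$, is a differential invariant.
Moreover,
\begin{equation}\label{eq:sign}
M(a,h)-D=\left(\frac{a}{b}+1\right)\left(\frac{a}{2}h^2+h(s+V)\right)\geq0.
\end{equation}
Indeed, the first factor is zero if $a=-b$, and both factors are nonnegative if $a\geq0$, since $s,h\geq0$ in the domain.
\end{proof}

The second lemma applies this to distance.
It carries a constant clearance $K\geq0$, which is $0$ for passive safety.

\begin{lem}[Distance]\label{lem:dist}
Assume $W$, $\norm{v}\leq V$, and either $a=-b$ or $a\geq0$.
Then the following is provable:
\[
\norm{p-o}>K+M(a,\varepsilon)\ \to\ [\dyn]\ \norm{p-o}>K+D.
\]
\end{lem}

\begin{proof}
Let $n$ be the unit vector in the direction of $p-o$ before the motion.
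Keep $n$ constant and put $g=n\cdot(p-o)-K$.
Initially $g=\norm{p-o}-K>M(a,\varepsilon)$.
During the motion $W$ holds, so Cauchy--Schwarz gives
\[
g'=s\,(n\cdot d)-n\cdot v\geq-(s+V).
\]
By Cauchy--Schwarz and Lemma~\ref{lem:margin}, the motion ends with $\norm{p-o}-K\geq g>D$.
\end{proof}

\begin{thm}[Passive safety, {\cite[Theorem~2]{MGVP}}]\label{thm:ps}
A robot that starts at rest and follows Model~\ref{model:ps} has positive distance from the obstacle whenever it moves.
That is, \dL{} proves
\[
\phi\to[\dw_{\mathrm{ps}}]\,\bigl(s\neq0\to\norm{p-o}>0\bigr).
\]
More generally, let $K\geq0$ be constant and replace $\safe_{\mathrm{ps}}$ by any arithmetic condition that implies $\norm{p-o}>K+M(A,\varepsilon)$.
Then the formula with postcondition $s\neq0\to\norm{p-o}>K$ is provable.
\end{thm}

\begin{proof}
Since $\norm{\cdot}\geq\norm{\cdot}_\infty$, the first claim is an instance of the second with $K=0$.
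We use loop induction with
\[
J\equiv W\land\bigl(s\neq0\to\norm{p-o}>K+D\bigr).
\]
It follows from $\phi$, and it implies the postcondition because $D\geq0$.
We have seen that a cycle preserves $W$.
After the two controllers have run, $\norm{v}\leq V$ holds and we are in one of three cases.
\begin{description}[noitemsep]
\item[Rest.] The robot chose to stay, or to brake with $s=0$.
Then $s'=a\leq0$, so $s\leq0$ is a differential invariant.
The motion ends with $s=0$, and $J$ holds.
\item[Brake.] The robot chose $a=-b$ with $s\neq0$.
Then $J$ gives $\norm{p-o}>K+D=K+M(a,\varepsilon)$, and Lemma~\ref{lem:dist} restores $J$.
\item[Drive.] The robot chose $a=A$.
Then its test gives $\norm{p-o}>K+M(a,\varepsilon)$ for the new $o$, and Lemma~\ref{lem:dist} restores $J$.\qedhere
\end{description}
\end{proof}

\subsection{Static Safety}

\paragraph{Modeling}
The program $\dw_{\mathrm{ss}}$ for stationary obstacles is Model~\ref{model:ps} without $\ctrl_o$ and $o'=v$, and with $V=0$ in $D$ and $M$.

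\paragraph{Verification}
Here the exception for a stopped robot can be dropped.

\begin{thm}[Static safety, {\cite[Theorem~1]{MGVP}}]
A robot that starts at rest, away from the obstacle, and follows $\dw_{\mathrm{ss}}$ never collides.
That is, \dL{} proves $\phi\to[\dw_{\mathrm{ss}}]\,\norm{p-o}>0$.
\end{thm}

\begin{proof}
Use the loop invariant $W\land\norm{p-o}>D$, which follows from $\phi$ and implies the postcondition.
All three control choices lead to $\norm{p-o}>M(a,\varepsilon)$.
Braking has $M(-b,\varepsilon)=D$, staying has $s=a=V=0$ and so $M(a,\varepsilon)=D$, and driving tests the inequality.
Lemma~\ref{lem:dist}, with $v=0$ and $V=K=0$, restores the invariant.
\end{proof}

\subsection{Passive Friendly Safety}

\paragraph{Modeling}
Now the robot also leaves room for an obstacle with braking power $b_o>0$ and reaction time $\tau>0$ to stop.
Put $K=V^2/(2b_o)+\tau V$, and let $\dw_{\mathrm{pfs}}$ be Model~\ref{model:ps} with the test $\norm{p-o}_\infty>K+M(A,\varepsilon)$.
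Writing $u$ for the obstacle's speed and $d_o$ for its direction, its ability to stop is the formula $\eta$ below \cite{MGVP}:
\begin{align*}
\mathit{obstacle}&\equiv\bigl(a_o:=*;\ ?(u+a_o\tau\leq V);\ t:=0;\ \{t'=1,\ o'=ud_o,\ u'=a_o\ \&\ t\leq\tau\land u\geq0\}\bigr)^*\\
\eta&\equiv\bigl(\norm{p-o}>K\land u=\norm{v}\land ud_o=v\bigr)\to\langle\mathit{obstacle}\rangle\bigl(\norm{p-o}>0\land u=0\bigr).
\end{align*}

\paragraph{Verification}
For $\eta$ we need two more standard rules \cite{P08,P18}.
An evolution with a polynomial solution may be replaced by that solution.
The convergence rule infers $\exists k\,P(k)\to\langle\alpha^*\rangle\exists k{\leq}0\,P(k)$ from $k>0\land P(k)\to\langle\alpha\rangle P(k-1)$, where $k$ does not occur in $\alpha$.

\begin{thm}[Passive friendly safety, cf.\ {\cite[Theorem~3]{MGVP}}]
Let $b_o,\tau>0$.
If the robot starts at rest and the obstacle starts within its speed bound, then the moving robot keeps clearance $K$, and this clearance lets the obstacle stop.
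That is, \dL{} proves
\[
\phi\land\norm{v}\leq V\to[\dw_{\mathrm{pfs}}]\,\bigl((s\neq0\to\norm{p-o}>K)\land\eta\bigr).
\]
\end{thm}

\begin{proof}
The first conjunct is Theorem~\ref{thm:ps}.
Every cycle preserves $\norm{v}\leq V$, so it suffices to derive $\eta$ from this bound.
Assume the premise of $\eta$.
If $u=0$, run the loop zero times.
Otherwise $\norm{d_o}=1$, and the point $z=o+\frac{u^2}{2b_o}d_o$ lies within distance $K$ of $o$.
Hence $z\neq p$.
Fix $z$ and let
\[
P(k)\equiv0\leq u\leq V\ \land\ o+\tfrac{u^2}{2b_o}d_o=z\ \land\ (u=0\lor u\leq kb_o\tau),
\]
which holds initially for large $k$.
In each iteration choose $a_o=-b_o$, which passes the test, and evolve for time $\min(\tau,u/b_o)$.
This leaves $o+\frac{u^2}{2b_o}d_o$ unchanged and lowers $u$ by $b_o\tau$ or to $0$, so it leads from $P(k)$ to $P(k-1)$.
By convergence, some run ends with $u=0$ and $o=z\neq p$.
\end{proof}

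\begin{remark}
The initial condition printed for this theorem in \cite{MGVP} does not restrict the robot's speed.
Some restriction is necessary: with $V=0$, a fast enough robot whose circle passes through the obstacle hits it while still braking.
We assume $s=0$, as \cite{MGVP} does for passive safety, but the proof works from any state that satisfies $J$ and $\norm{v}\leq V$.
The bounds on $b_o$, $\tau$, and the obstacle's speed are those listed in the proof in \cite{MGVP}.
\end{remark}

\subsection{Passive Orientation Safety}

\paragraph{Modeling}
A robot with a field of view of angular width $\gamma$ answers only for obstacles that it saw when it chose its curve ($\Visible>0$).
In exchange, its angular progress $\beta$ along that curve must satisfy $\abs{\beta}<\gamma$ while it moves.
Let $D_0$ and $M_0$ be $D$ and $M$ with $0$ in place of $V$.
The program $\dw_{\mathrm{pos}}$ of \cite{MGVP} is Model~\ref{model:ps} with the additional equation $\beta'=\omega$ and with
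\[
\drive\equiv(a:=A;\ \beta:=0;\ \Visible:=*),\qquad
\safe\equiv(\Visible>0\to\safe_{\mathrm{ps}})\land\gamma\abs{r}>M_0(A,\varepsilon).
\]
The initial condition is not spelled out in \cite{MGVP}, and we use $\phi$.

\paragraph{Verification}
The two edges of the field of view act like stationary obstacles, with distance measured along the curve.

\begin{thm}[Passive orientation safety, {\cite[Theorem~4]{MGVP}}]
A robot that starts at rest and follows $\dw_{\mathrm{pos}}$ can collide while moving only with an unseen obstacle, and only while $\abs{\beta}<\gamma$.
That is, \dL{} proves
\[
\phi\to[\dw_{\mathrm{pos}}]\,\bigl(s\neq0\to\norm{p-o}>0\lor(\Visible\leq0\land\abs{\beta}<\gamma)\bigr).
\]
\end{thm}

\begin{proof}
Put $g_\pm=\gamma\abs{r}\pm r\beta$ and use the loop invariant
\[
W\land\Bigl(s\neq0\to r\omega=s\ \land\ g_+>D_0\ \land\ g_->D_0\ \land\ (\Visible>0\to\norm{p-o}>D)\Bigr).
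\]
It follows from $\phi$.
It implies the postcondition, since $g_+,g_->0$ and $r\neq0$ give $\abs{\beta}<\gamma$.
The rest case is as in Theorem~\ref{thm:ps}.
In the brake and drive cases, the invariant or the test, respectively, gives $r\omega=s$, $g_\pm>M_0(a,\varepsilon)$, and $\Visible>0\to\norm{p-o}>M(a,\varepsilon)$.
The equation $r\omega=s$ persists because $(r\omega-s)'=0$.
Hence $g_\pm'=\pm s\geq-s$, and Lemma~\ref{lem:margin} with $0$ in place of $V$ restores $g_\pm>D_0$.
As $\Visible$ is constant during the motion, Lemma~\ref{lem:dist} restores the last conjunct.
\end{proof}

\section{Refined Models for Safety Verification}

Each model in this section is a variant of Model~\ref{model:ps} from \cite{MGVP}.
We call a variant $\alpha$ \emph{provably passively safe from rest} if \dL{} proves $\phi\to[\alpha](s\neq0\to\norm{p-o}>0)$.
The proofs follow that of Theorem~\ref{thm:ps} with $K=0$, and we give every step that changes.

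\subsection{Passive Safety with Actual Acceleration}

Let the drive action be $a:=*;\ ?(-b\leq a\leq A)$, with the test
\[
\norm{p-o}_\infty>
\begin{cases}
M(a,\varepsilon)&\text{if }s+a\varepsilon\geq0,\\
(s^2/2+Vs)/(-a)&\text{otherwise.}
\end{cases}
\]

\begin{thm}[Actual acceleration, {\cite[Theorem~5]{MGVP}}]
This variant is provably passively safe from rest.
\end{thm}

\begin{proof}
Only the drive case changes.
Suppose $s+a\varepsilon\geq0$ before the motion.
The lemmas used their hypothesis on $a$ only to obtain \eqref{eq:sign}.
That inequality still holds: $s+ah\geq0$ is a differential invariant with derivative zero, the first factor in \eqref{eq:sign} is nonnegative, and the second equals $h\bigl(V+\frac{s}{2}+\frac{s+ah}{2}\bigr)\geq0$.

Otherwise $0<-a\leq b$.
Lemma~\ref{lem:dist} with $-a$ in place of $b$ shows that the motion ends with $\norm{p-o}>(s^2/2+Vs)/(-a)\geq D$.
\end{proof}

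\subsection{Passive Safety Despite Uncertainty}

There are three variants with bounded errors.
\begin{description}[noitemsep]
\item[Location.] Each cycle begins with $\hat p:=(*,*);\ ?(\norm{\hat p-p}\leq\Delta_p)$.
The test for driving is $\norm{\hat p-o}_\infty>\Delta_p+M(A,\varepsilon)$.
\item[Velocity.] Each cycle begins with $\hat s:=*;\ ?(\hat s\geq0\land\abs{\hat s-s}\leq\Delta_s)$.
The test for driving is \eqref{eq:rule} with $\hat s+\Delta_s$ in place of $s$.
\item[Actuation.] The controllers are followed by $\delta:=*;\ ?(0<\Delta_a\leq\delta\leq1);\ \tilde a:=\delta a$, and $\dyn$ uses $\tilde a$ in place of $a$.
The test for driving is \eqref{eq:rule} with $b\Delta_a$ in place of $b$.
\end{description}

\begin{thm}[Bounded errors, {\cite[Theorems~7--9]{MGVP}}]
For $\Delta_p,\Delta_s\geq0$ and $\Delta_a>0$, each of these variants is provably passively safe from rest.
\end{thm}

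\begin{proof}
In the first two variants, the measurement and the test together imply $\norm{p-o}>M(A,\varepsilon)$, which is all that the drive case needs.
For location, this is the triangle inequality.
For velocity, it holds because $0\leq s\leq\hat s+\Delta_s$ and $M(A,\varepsilon)$ is a polynomial in $s$ with nonnegative coefficients.

For actuation, use $\tilde b=b\Delta_a$ in place of $b$ in $D$, $M$, and $J$.
In the rest case $\tilde a\leq0$, as before.
In the drive case $0\leq\tilde a\leq A$, so $M(\tilde a,\varepsilon)\leq M(A,\varepsilon)$ and Lemma~\ref{lem:dist} applies.
In the brake case $\tilde a\leq-\tilde b$.
With $g$ as in the proof of Lemma~\ref{lem:dist}, we have $g>D$ initially and $(g-D)'\geq-(1+\tilde a/\tilde b)(s+V)\geq0$.
So the motion ends with $\norm{p-o}\geq g>D$.
\end{proof}

\subsection{Asynchronous Control of Obstacle and Robot}

The obstacle may change its velocity any finite number of times per cycle in
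\[
\bigl(\ctrl_r(a:=A,\ \safe_{\mathrm{ps}});\ t:=0;\ (\ctrl_o;\ \ode)^*\bigr)^*.
\]
The clock is reset only in the outer loop, so that $\varepsilon$ still bounds the robot's reaction time, as the text of \cite{MGVP} specifies.

\begin{thm}[Asynchronous control, {\cite[Theorem~10]{MGVP}}]
This variant is provably passively safe from rest.
\end{thm}

\begin{proof}
As invariant of the inner loop, take $W\land s\leq0$ in the rest case.
In the other cases, choose $n$ and $g$ as in Lemma~\ref{lem:dist} once, right after $\ctrl_r$, and take $W\land t\leq\varepsilon\land g>M(a,\varepsilon-t)$.
These formulas hold on entry.
They do not mention $v$, so $\ctrl_o$ preserves them.
Since $\ctrl_o$ ensures $\norm{v}\leq V$, the calculations of Section~\ref{sec:passive} show that $\ode$ preserves them too.
The first gives $s=0$ and the second gives $\norm{p-o}>D$ by \eqref{eq:sign}, so each implies $J$.
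\end{proof}

\section{Interpretation of Verification Results}

Table~\ref{tab:compare} compares the two proofs of passive safety.
They share the loop invariant and differ in how they treat motion.
The differential invariants of \cite{MGVP} describe where the agents can be, so the relation between those positions and the margin remains to be proved afterwards.
Our invariant is that relation, and only \eqref{eq:sign} remains afterwards.

\begin{table}[htb]
\small\centering
\caption{Ingredients of the two proofs of passive safety}\label{tab:compare}
\begin{tabularx}{\textwidth}{lXX}
\toprule
&\textbf{Proof in \cite{MGVP}}&\textbf{Section~\ref{sec:passive}}\\
\midrule
Differential invariants&11 comparisons: clock, heading, solved speed, and eight coordinate bounds&2 per case: heading, and either $g>M(a,\varepsilon-t)$ or $s\leq0$\\
Auxiliary values&previous speed and four previous coordinates&one unit vector\\
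Arithmetic&quantifier elimination (229\,s reported)&identity \eqref{eq:key}, sign check \eqref{eq:sign}, Cauchy--Schwarz\\
Distance test&infinity norm&infinity norm or Euclidean norm\\
\bottomrule
\end{tabularx}
\end{table}

The proof also answers why a straight-line margin suffices on curves.
Steering enters Theorem~\ref{thm:ps} only through $\norm{d}=1$, and the slack $g-M(a,\varepsilon-t)$ grows at the rate
\[
s\,(1+n\cdot d)+(V-n\cdot v).
\]
The first summand is what the robot gains by not heading along $-n$.
The second is what the obstacle gives away by not moving along $n$ at full speed.
Neither can be negative, and both vanish in a head-on approach.

Finally, Theorem~\ref{thm:ps} permits the test $\norm{p-o}>M(A,\varepsilon)$.
The region that must be clear before the robot may drive then shrinks from a square to its inscribed disk.

\section{Conclusion and Future Work}

Passive safety of the dynamic window model follows from comparing two rates: the projected distance decreases at rate at most $s+V$, and the remaining safety margin decreases at exactly that rate.
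This yields a \dL{} derivation of the theorem of \cite{MGVP} that fits on a page, and the same comparison handles the other safety notions and refinements considered here.

The derivations are on paper and have not been run in a theorem prover.
Future work includes replaying them in KeYmaera~X to measure their effect on proof size and checking time.

\end{document}
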